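# Equilibrium Selection by Reinforcement Learners with Replay Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which equilibria of a repeated game can be learned by independent reinforcement learning (RL) algorithms whose critics are fitted on a replay buffer. Possnig 2022 proposed stability under an ordinary differential equation as the selection criterion. We prove a selection theorem for buffers ranging from slightly more than logarithmic length to the entire history. The criterion is a characteristic function built from the game and the ages of the replayed data. If it has no zero with nonnegative real part, the equilibrium is learned with positive probability. If it has a zero with positive real part, play almost surely does not remain near the equilibrium. Both statements survive a small bias, and neither requires a convergence rate for the critic. Short buffers recover the differential equation criterion. Longer ones can overturn it in either direction.

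**JEL classification.** C62, C73, D83.

**Keywords.** Experience Replay, Stochastic Approximation, Equilibrium Selection, Volterra Equations.

## 1. Introduction

Whether pricing algorithms can learn to collude depends on which equilibria their updates can reach. Possnig 2022 studies this question for agents who adjust a state-dependent policy, the actor, using a possibly biased estimate, the critic. His main result (Propositions 2 and 3) states that stable rest points of an associated differential equation are learned with positive probability, and that linearly unstable ones are never learned.

The critics that motivate this result are fitted on buffers of past observations, which creates two difficulties. A short buffer is up to date, but its sampling error is too large for the standard non-convergence theorems. A long buffer has little sampling error, but it describes policies that opponents no longer use. This paper treats both cases in one argument.

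(1) We prove a selection theorem for replay learners with controlled Markov data, set-valued updates and a small bias (Propositions 1 and 2). The non-convergence part needs neither hyperbolicity nor a rate for the critic's error.

(2) We compute the criterion for actor-critic learners with steps $n^{-b}$ and windows of length $n^v$ (Corollary 1). For $v<b$ it is best response stability. For $b<v<1$ it is strictly more demanding: the half plane of admissible eigenvalues shrinks to the region $\{\xi+iy: |y|<\pi,\ \xi<y\cot y\}$.

(3) We show that a single firm with a long window can make a best-response-unstable equilibrium learnable (Example 1). Vanishing estimation error alone therefore does not imply non-convergence. We also characterize the regular equilibria that can be learned when agents use different memories (Corollary 2).

### Relation to the Literature

The closest papers are Possnig 2022 and its successors, Possnig 2023 and Possnig 2026. Like Mazumdar, Ratliff, and Sastry 2020, they describe long-run play through an ordinary differential equation. Ramaswamy and Hüllermeier 2021 study the asymptotics of deep Q-learning, including replay, without a stability classification of rest points.

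Non-convergence to unstable points goes back to Pemantle 1990 and Brandière and Duflo 1996; see also Benaïm 1999 and Benaïm and Faure 2012. Raimond and Tarrès 2023 correct and extend these results. Their Theorem 2.2.4 requires square summable errors. In the repulsive case, their Proposition 2.2.2 also admits errors bounded by a power greater than $1/2$ of the step size. The sampling error $n^{-v/2}$ of a window with $v<b$ meets neither condition. Qiu et al. 2026 dispense with excitation through a pathwise Lyapunov–Perron argument, for recursions with exogenous samples, a random start and no buffer.

Several ingredients of our proofs are borrowed. Exponentially weighted norms come from the Lyapunov–Perron method. The idea that a trapped path pins down a discounted sum of future shocks is due to Brandière and Duflo. We decompose Markov noise in the manner of Benveniste, Métivier, and Priouret 1990. The positive result follows the attainability approach of Benaïm 1999, Faure and Roth 2010, and Possnig 2022. The step that removes rate conditions is a comparison of two runs that share the environment's randomness and explore independently.

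Characteristic equations for deterministic distributed delays are classical (see Campbell and Jessop 2009). So is stabilization through unequal adjustment speeds (Fisher and Fuller 1958) or higher order learning (Shamma and Arslan 2005). Our contribution is to prove that such an equation decides the limits of the stochastic algorithm.

Section 2 defines the learners and Section 3 states the main results. Sections 4 to 6 apply them to repeated games, and Section 7 concludes. Full proofs are in the appendices.

## 2. Modelling Reinforcement Learning with Replay

### 2.1. Mathematical Preliminaries

We write $a\lesssim b$ if $a\le cb$ for a constant $c$ that does not depend on time indices, on the bias, or on the small parameter $\delta$ used in the proofs. The set $\mathcal B^1_\gamma$ consists of the $C^1$ maps $g$ with $\sup|g|+\sup|Dg|\le\gamma$. A hat denotes the Laplace transform.

We use the Paley–Wiener theorems (Gripenberg, Londen, and Staffans 1990, Chapter 2, Theorems 4.1 and 4.3). Let $K\in L^1(\mathbb R_+)$ be matrix valued, let $u$ be bounded on $\mathbb R_+$, and put $y=u-K*u$.

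- **(PW1)** If $\det(\mathrm{Id}-\hat K(\lambda))\neq0$ for $\operatorname{Re}\lambda\ge0$, then $u=y+\mathcal R*y$, where $\mathcal R\in L^1(\mathbb R_+)$ depends only on $K$.
- **(PW2)** If this determinant has no zero on the line $\operatorname{Re}\lambda=\nu>0$, then $\int e^{-\nu t}|u|\,dt\lesssim\int e^{-\nu t}|y|\,dt$. This is the whole-line theorem applied to $e^{-\nu t}K(t)$.

We also use Pinelis 1994, Theorem 3.5: martingale differences in a Hilbert space with $|D_k|\le c_k$ satisfy $P[|\sum D_k|\ge r]\le2\exp(-r^2/(2\sum c_k^2))$.

### 2.2. Data and Memory

There are finitely many agents $i\in I$ and a finite state space $S$. Policy profiles lie in a compact box $E$ in a Euclidean space. Agent $i$ records observations in a separable Hilbert space $\mathcal H_i$, and $\mathcal H=\bigoplus_i\mathcal H_i$.

The initial pair $(x_0,s_0)$, the environment draws $\omega_1,\omega_2,\dots$ and the exploration seeds $\xi_1,\xi_2,\dots$ are independent. The $\omega_n$ are identically distributed. Let $\mathcal F_n$ be generated by these variables up to index $n$.

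**Definition 1 (Environment).** *When the profile is $x_n$, the next state and the observation are*
$$s_{n+1}=\sigma(x_n,s_n,\omega_{n+1}),\qquad Y_n=y(x_n,s_n,\omega_{n+1})\in\mathcal H .$$
*The maps $\sigma,y$ are measurable, $y$ is bounded, and:*

*(i) $\mathbb E|y(x,s,\omega)-y(x',s,\omega)|+P[\sigma(x,s,\omega)\ne\sigma(x',s,\omega)]\lesssim|x-x'|$.*

*(ii) With probability at least $\pi_0\in(0,1)$, the map $\sigma(\cdot,\cdot,\omega)$ is constant.*

By (ii), the state has a unique stationary law under each fixed profile $x$. Let $h(x)$ be the mean observation under that law.

Next fix step sizes $\alpha_n\in(0,1)$ with $\sum\alpha_n^2<\infty$, and clock increments $\beta_n\in(0,1)$. We assume that $\alpha_n/\alpha_{n+1}$ and $\beta_n/\beta_{n+1}$ lie in $[1,1+c\beta_n]$ for some $c$. Put $t_n=\sum_{k<n}\beta_k$. Then $\beta_n\gtrsim1/n$ and $\alpha_n^2=o(1/n)$, so $t_n\to\infty$ and $\alpha_n=o(\sqrt{\beta_n})$.

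**Definition 2 (Memory).** *Agent $i$ has deterministic weights $w^i_{n,k}\ge0$, $0\le k<n$, which sum to one over $k$ and satisfy*
$$\max_kw^i_{n,k}=o(1/\log n),\qquad\sum_{m:\,t\le t_m<t+1}\beta_mw^i_{m,k}\lesssim\beta_k\quad\text{for all }k,t.\tag{1}$$
*There are probability measures $\rho_i$ on $[0,\infty)$, the age distributions, and an index $\varepsilon\in\{0,1\}$ such that one of the following holds.*

- *Memory on the actor's clock ($\varepsilon=1$): $\beta_n=\alpha_n$, and the measure with mass $w^i_{n,k}$ at $t_n-t_k$ converges weakly to $\rho_i$.*
- *Memory on a slower clock ($\varepsilon=0$): $\beta_n/\alpha_n\to0$, $w^i_{n,k}\lesssim\beta_k$, and $\rho_i$ has a density $\kappa_i$. For almost every $\tau>0$, $w^i_{n,k}/\beta_k\to\kappa_i(\tau)$ whenever $n\to\infty$ and $t_n-t_k\to\tau$.*

The second condition in (1) prevents one observation from being replayed out of proportion. It is automatic when $w^i_{n,k}\lesssim\beta_k$.

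### 2.3. A Class of Replay Learners

**Definition 3.** *Let $\theta^i_n=\sum_{k<n}w^i_{n,k}Y^i_k$ and $z_n=(x_n,\theta_n)$. A replay learner is an $E$-valued process with*
$$x_{n+1}=x_n+\alpha_n\big[f_n+g(z_n)+r_n+M_{n+1}\big],\qquad f_n\in G(z_n),\tag{2}$$
*where:*

*(1) $G$ is a bounded, possibly multivalued map, $f_n$ is $\mathcal F_n$-measurable, and $g\in\mathcal B^1_\gamma$. If $\varepsilon=0$, then $G$ has the actor-critic form $G(x,\theta)=\Phi(\theta)-x$ and $g$ depends only on $\theta$.*

*(2) $r_n$ is $\mathcal F_n$-measurable and $|r_n|\le\bar r_n$, where the deterministic sequence $\bar r_n$ is $o(\sqrt{\beta_n})$ or square summable.*

*(3) $M_{n+1}$ is determined by $\mathcal F_n$ and $\xi_{n+1}$. It satisfies $\mathbb E[M_{n+1}|\mathcal F_n]=0$ and $\mathbb E[|M_{n+1}|^q|\mathcal F_n]\le\bar M$ for some $q>2$.*

The mean field is $F(x)=G(x,h(x))$. The term $r_n$ allows for additional errors, such as inexact optimization. The critic's sampling and lag error $\theta_n-h(x_n)$ is not part of $r_n$, and we do not assume that it vanishes.

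## 3. Limiting Behavior

Let $L_g$ be the set of limit points of $(x_n)$.

**Assumption 1.** The point $x^*$ is interior to $E$, and $h$ has a Lipschitz derivative near $x^*$. The map $G$ is single valued and $C^1$ near $z^*=(x^*,h(x^*))$, and $G(z^*)=0$.

Write $A=D_xG(z^*)$, $C=D_\theta G(z^*)$ and $H=Dh(x^*)$. Let $C_i,H_i$ be the blocks belonging to $\mathcal H_i$, and put $J_i=C_iH_i$. Thus $DF(x^*)=A+\sum_iJ_i$.

**Definition 4.** *The characteristic function of $x^*$ is*
$$\chi(\lambda)=\det\Big(\varepsilon\lambda\,\mathrm{Id}-A-\sum_i\hat\rho_i(\lambda)J_i\Big),\qquad\operatorname{Re}\lambda\ge0.\tag{3}$$
*We call $x^*$ replay stable if $\chi$ has no zero with $\operatorname{Re}\lambda\ge0$, and replay unstable if it has a zero with $\operatorname{Re}\lambda>0$.*

We use two exploration conditions. Each refers to a neighborhood $U_0$ of $x^*$ and to all $n\ge n_0$.

- **(E1)** $P[x_{n+1}\in U'|\mathcal F_n]>0$ almost surely, for each nonempty open $U'\subset U_0$.
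- **(E2)** $\mathbb E[M_{n+1}M_{n+1}^\top|\mathcal F_n]\succeq\underline M\,\mathrm{Id}$ whenever $x_n\in U_0$, where $\underline M>0$.

**Proposition 1.** *Let $x^*$ satisfy Assumption 1 and be replay stable. There is a neighborhood $U$ of $x^*$ such that, for all small $\gamma$ and every $g\in\mathcal B^1_\gamma$:*

*(1) $F+g(\cdot,h(\cdot))$ has a zero $x^g$ with $|x^g-x^*|\lesssim\gamma$.*

*(2) Almost surely, $L_g\subset U$ implies $L_g=\{x^g\}$.*

*(3) Under (E1), $P[L_g=\{x^g\}]>0$.*

**Proof Sketch of Proposition 1**

Near $x^g$, the recursion is a small perturbation of a Volterra equation with an integrable resolvent. A change of measure holds the policy near $x^g$ until the buffer has filled with data from that region. The resolvent bound then traps the process. The full proof is in Appendix A.2.

**Proposition 2.** *Let $x^*$ satisfy Assumption 1 and be replay unstable, and assume (E2). There is a neighborhood $U$ of $x^*$ such that, for all small $\gamma$ and every $g\in\mathcal B^1_\gamma$,*
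$$P[L_g\subset U]=0 .$$

**Proof Sketch of Proposition 2**

If trapping had positive probability, it would be nearly certain after some late history. We continue that history twice, with common environment draws and independent exploration. The critic's sampling error largely cancels between the two runs. If both stay trapped, a discounted sum of the differences between their shocks must be much smaller than $\sqrt{\beta_n}$, which contradicts (E2). The full proof is in Appendix A.3.

**Remark 1.** Suppose $\varepsilon=1$, and either all $\rho_i$ are concentrated at zero or $G$ does not depend on $\theta$. Then $\chi$ is the characteristic polynomial of $DF(x^*)$, and we obtain the conclusions of Propositions 2 and 3 in Possnig 2022. We require regular steps, $q>2$ and a uniform covariance bound, which that paper does not. We also model how the estimation error arises. Remark 2 shows that some restriction on this error is necessary.

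## 4. The Game Application

**Definition 5 (The game).** *Agent $i$ has a compact action interval $A_i$ and a policy $x^i\in A_i^S$. Payoffs $u^i(a,s)$ and transition probabilities $P_{ss'}(a)$ are $C^2$ in the action profile $a$. Some state $s^\circ$ satisfies $P_{ss^\circ}(a)\ge\pi_0$ for all $s,a$.*

*In state $s$, agent $i$ plays $x^i(s)$ with probability $1-p_0$ and otherwise draws from a fixed distribution, independently of the other agents. She records $Y^i=y^i(s,a_i,u^i,s')$, where $y^i$ is $C^2$ in $(a_i,u^i)$.*

Agents see neither the actions nor the payoffs of their opponents. The condition on $s^\circ$ holds, for example, when the state is the last public signal and signals have full support.

**Lemma 1.** *This game satisfies Definition 1, and $h$ is $C^2$.*

## 5. Example: Actor-Critic Q-Learning on a Window

Let each agent fit payoffs and transitions on her buffer, solve the fitted Bellman equation, and move towards the greedy policy $\Phi^i(\theta^i)$. Then $G(x,\theta)=\Phi(\theta)-x$. Appendix B verifies the required smoothness for least squares and likelihood critics, which may be misspecified.

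Take $\alpha_n=(n+2)^{-b}$ with $b\in(1/2,1]$. Give equal weight to the last $B_n$ observations.

**Lemma 2.** *Definition 2 holds in each of the following cases, where $\ell>0$.*

| Window $B_n$ | $\varepsilon$ | Age distribution |
|---|---|---|
| $\min(n,\lceil\ell n^v\rceil)$, $0<v<b$ | $1$ | point mass at $0$ |
| the same, $v=b<1$ | $1$ | uniform on $[0,\ell]$ |
| the same, $b<v<1$ | $0$ | uniform on $[0,\ell]$ |
| $n$, with $b<1$ | $0$ | exponential with mean $1$ |
| $n$, with $b=1$ | $1$ | exponential with mean $1$ |

## 6. Equilibrium Selection

In this section $G$ has the actor-critic form, $\Phi^i$ depends only on $\theta^i$, and Assumption 1, (E1) and (E2) hold. Let $J=D(\Phi\circ h)(x^*)$ be the Jacobian of the fitted best response map. The matrix $J_i$ keeps agent $i$'s rows of $J$ and is zero elsewhere, and
$$\chi(\lambda)=\det\Big((1+\varepsilon\lambda)\mathrm{Id}-\sum_i\hat\rho_i(\lambda)J_i\Big).\tag{4}$$

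**Corollary 1.** *Suppose all agents use the same window. Define the region $\Sigma\subset\mathbb C$ as follows.*

*(1) If $v<b$, or if $B_n=n$ and $b<1$, then $\Sigma=\{\xi+iy:\xi<1\}$.*

*(2) If $b<v<1$, then $\Sigma=\mathcal Q:=\{\xi+iy:|y|<\pi,\ \xi<y\cot y\}$, with $y\cot y=1$ at $y=0$.*

*(3) If $B_n=n$ and $b=1$, then $\Sigma=\{\xi+iy:\xi<1-y^2/4\}$.*

*If every eigenvalue of $J$ lies in $\Sigma$, Proposition 1 applies. If some eigenvalue lies outside $\overline\Sigma$, Proposition 2 applies.*

**Example 1.** Consider a three-firm cyclic game in the spirit of Jordan 1993. There is one state, $A_i=[-1,1]$, and $u^i=-a_i^2/2-c\,a_ia_{i+1}$, with $c>0$ and indices modulo 3. Exploratory actions are uniform and $p_0\in(0,1)$.

Firm $i$ records $(a_i^2,\ a_i(u^i+a_i^2/2))$. Its target $\Phi^i$ is the second average divided by the first, clipped to $A_i$ and set to zero if the denominator vanishes. Then $\Phi^i(h(x))=-\bar c\,x_{i+1}$ near $0$, where $\bar c=c(1-p_0)$. The eigenvalues of $J$ are $-\bar c$ and $\bar ce^{\pm i\pi/3}$.

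*Stable but never learned.* Let $2\pi/(3\sqrt3)<\bar c<2$. The equilibrium $0$ is stable for the best response dynamics, but the complex eigenvalues lie outside $\overline{\mathcal Q}$. For $b<1$, it is learned with positive probability if $v<b$ or if all data are kept. It is almost surely not learned if $b<v<1$.

*Unstable but learned.* Let $\bar c>2$, so that $0$ is linearly unstable for the best response dynamics. Let two firms use $v<b$ and the third use $v=b<1$. With $\Psi(z)=(1-e^{-z})/z$,
$$\chi(\lambda)=(1+\lambda)^3+\bar c^3\Psi(\ell\lambda).$$
A zero with $\operatorname{Re}\lambda\ge0$ has $|\ell\lambda|\le2\bar c^3$. If such zeros existed for arbitrarily large $\ell$, a limit point $z$ of $\ell\lambda$ would solve $1+\bar c^3\Psi(z)=0$ with $\operatorname{Re}z\ge0$. Appendix A.5 excludes this, since $-\bar c^3\in\mathcal Q$. For large $\ell$, the equilibrium is therefore learned with positive probability.

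**Remark 2.** On the convergence event in the second case, the error $\Phi(\theta_n)-\Phi(h(x_n))$ tends to zero. By Egorov's theorem, it stays below some deterministic null sequence on a subevent of positive probability. Switch to the exact map $\Phi\circ h$ as soon as this bound fails. The resulting algorithm has errors that surely vanish, yet it converges to a linearly unstable point with positive probability. Proposition 3 of Possnig 2022 thus needs a hypothesis beyond vanishing errors.

**Corollary 2.** *Suppose $\det(\mathrm{Id}-J)\ne0$. Some profile of memories makes $x^*$ replay stable if and only if there is a continuous, coordinatewise nondecreasing path $d:[0,1]\to[0,1]^I$ from $(0,\dots,0)$ to $(1,\dots,1)$ along which*
$$\det\Big(\mathrm{Id}-\sum_id_iJ_i\Big)\neq0 .$$
*If there is no such path, $x^*$ is replay unstable for every memory in Definition 2.*

### 6.1. Discussion

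Comparative statics for algorithmic collusion depend on data retention as well as on demand and costs. Example 1 shows that the effect of retaining more data need not be monotone.

Differences between firms also matter. Take three firms, one state, and
$$J=\begin{pmatrix}0&0&1\\-30&0&0\\19&1&0\end{pmatrix},$$
whose eigenvalues are $2,3,-5$. Under any common memory, the factor $1+\varepsilon\lambda-2\hat\rho(\lambda)$ of $\chi$ has a positive zero, so the equilibrium is never learned. The determinant in Corollary 2, however, is $1-19d_1d_3+30d_1d_2d_3$. It stays positive if $d_2$ is raised first. Suitably unequal memories therefore make this equilibrium learnable.

## 7. Conclusion

For replay learners, the zeros of (3) govern local equilibrium selection, and the differential equation criterion is the case of short memory. Our results leave open the boundary case in which the rightmost zeros are purely imaginary, and they do not classify cycles. On the slower clock they require the actor-critic form and memories of a common order of length.

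## Appendix A. Proofs

### A.1. Kernels, Noise and Localization

Identify a sequence $(u_k)$ with the function equal to $u_k$ on $[t_k,t_{k+1})$. Define
$$a_{m,k}=\alpha_k\prod_{k<j<m}(1-\alpha_j),\qquad(\mathcal Au)_m=\sum_{k<m}a_{m,k}u_k,\qquad(\mathcal W^iu)_m=\sum_{k<m}w^i_{m,k}u_k .$$
These arrays are nonnegative, their row sums are at most one, and each column tends to zero. On $\mathcal H$-valued sequences, $\mathcal W$ applies $\mathcal W^i$ to component $i$.

Let $K_i$ be the probability density with $\hat K_i(\lambda)=\hat\rho_i(\lambda)/(1+\varepsilon\lambda)$. Put
$$\mathcal L=(\mathrm{Id}+A)\mathcal A+\sum_iJ_i\mathcal W^i\mathcal A,\qquad K(\tau)=(\mathrm{Id}+A)e^{-\tau}+\sum_iK_i(\tau)J_i .$$
Since $\mathrm{Id}+A=0$ when $\varepsilon=0$, in both cases
$$(1+\varepsilon\lambda)(\mathrm{Id}-\hat K(\lambda))=\varepsilon\lambda\,\mathrm{Id}-A-\sum_i\hat\rho_i(\lambda)J_i.\tag{5}$$
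For fixed $\nu>0$ and $u$ vanishing before $t_n$, write $\|u\|=\int_{t_n}^\infty e^{-\nu(t-t_n)}|u(t)|\,dt$.

**Lemma 3.** *(a) The entries of $\mathcal W^i\mathcal A$ and $\mathcal A\mathcal W^i$ in column $k$ are $\lesssim\beta_k$.*

*(b) $\mathcal A$ and $\mathcal W^i$ are bounded for $\|\cdot\|$, uniformly in large $n$.*

*(c) Uniformly over sequences $u$, we have $|(\mathcal Lu-K*u)(t)|\le o(1)\sup_{s\le t}|u(s)|$ as $t\to\infty$. For $u$ vanishing before $t_n$, we have $\|\mathcal Lu-K*u\|\le o(1)\|u\|$ as $n\to\infty$.*

*Proof.* Summing (1) over unit intervals gives (b) for $\mathcal W^i$. Let $\tilde w^i_{m,k}$ be the entries of $\mathcal W^i\mathcal A$. Along with (a) and (b), we show that for almost every $\tau>0$,
$$\tilde w^i_{m,k}/\beta_k\to K_i(\tau)\quad\text{when }k\to\infty,\ t_m-t_k\to\tau .$$

Let $\varepsilon=1$. The bound $a_{j,k}\le\beta_k$ gives (b) for $\mathcal A$ and (a) for $\mathcal W^i\mathcal A$. The bound $a_{m,j}\lesssim\beta_je^{-(t_m-t_j)}$ and (1) give (a) for $\mathcal A\mathcal W^i$. Since $\sum\alpha_j^2<\infty$, we have $a_{j,k}/\beta_k=e^{-(t_j-t_k)}+o(1)$ as $k\to\infty$, uniformly in $j>k$. Weak convergence now gives the limit $\int_{[0,\tau)}e^{-(\tau-r)}\rho_i(dr)=K_i(\tau)$ whenever $\tau$ is not an atom of $\rho_i$.

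Let $\varepsilon=0$. Then (a) for $\mathcal A\mathcal W^i$ follows from $w^i_{j,k}\lesssim\beta_k$. For $j>k$ put
$$\pi^\circ_{k,j}=\alpha_j\prod_{k<l<j}(1-\alpha_l),\qquad\pi_{k,j}=\frac{\beta_ja_{j,k}}{\beta_k}=\frac{\beta_j\alpha_k}{\beta_k\alpha_j}\,\pi^\circ_{k,j}.$$
The $\pi^\circ_{k,j}$ form a probability distribution in $j$. It gives mass at most $e^{1-r}$ to $\{j:\sum_{k\le l<j}\alpha_l>r\}$. Also
$$|\log(\pi_{k,j}/\pi^\circ_{k,j})|\lesssim t_j-t_k\le o(1)\sum_{k\le l<j}\alpha_l .$$
Hence $\sum_j\pi_{k,j}\to1$, and this mass concentrates where $t_j-t_k\to0$. This gives (b) for $\mathcal A$. The identity $\tilde w^i_{m,k}/\beta_k=\sum_j(w^i_{m,j}/\beta_j)\pi_{k,j}$ gives the rest of (a) and the limit $\kappa_i(\tau)=K_i(\tau)$.

Thus $(\mathcal Lu)(t)=\int L(t,s)u(s)\,ds$ for a bounded kernel $L$ with $L(s+\tau,s)\to K(\tau)$ as $s\to\infty$, for almost every $\tau$. Dominated convergence gives
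$$\sup_{s\ge t_n}\int_0^\infty e^{-\nu\tau}|L(s+\tau,s)-K(\tau)|\,d\tau\to0,$$
which is the second claim in (c). For the first, apply Scheffé's lemma to each scalar kernel occurring in $L$. Its rows have mass at most one, and its limit has mass one. ∎

Let $P_x$ be the transition matrix under profile $x$, and let $\bar y(x,s)=\mathbb Ey(x,s,\omega)$. Put $\psi_j(x,\cdot)=P_x^j\bar y(x,\cdot)-h(x)$ and $\eta_k=Y_k-h(x_k)$. Define $D^0_l=Y_l-\bar y(x_l,s_l)$, $R^0_l=0$, and for $j\ge1$,
$$D^j_l=\psi_{j-1}(x_l,s_{l+1})-\psi_j(x_l,s_l),\qquad R^j_l=\psi_{j-1}(x_{l+1},s_{l+1})-\psi_{j-1}(x_l,s_{l+1}).$$
Each $(D^j_l)_l$ is a martingale difference sequence. Telescoping gives, for $0\le j_0\le k$,
$$\eta_k=\sum_{j=0}^{j_0}(D^j_{k-j}+R^j_{k-j})+\psi_{j_0}(x_{k-j_0},s_{k-j_0}).\tag{6}$$

**Lemma 4.** *The map $h$ is Lipschitz. For some $\varrho<1$, both $\sup|\psi_j|$ and the Lipschitz constant of $\psi_j$ in $x$ are $\lesssim\varrho^j$. Moreover, $(\mathcal W\eta)_m\to0$ almost surely.*

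*Proof.* Let $\Pi_x$ have all rows equal to the stationary law. Definition 1(ii) gives $|P_x^j-\Pi_x|\lesssim(1-\pi_0)^j$. The maps $P_x$ and $\bar y$ are Lipschitz, and
$$\Pi_x-\Pi_{x'}=\Pi_{x'}(P_x-P_{x'})\sum_{j\ge0}(P_x^j-\Pi_x).$$
So $\Pi_x$ and $h$ are Lipschitz. For $j\ge1$ we have $\psi_j=(P_x-\Pi_x)^j\bar y$. Telescoping the difference of two powers bounds its Lipschitz constant by a multiple of $(j+1)(1-\pi_0)^j$. Any $\varrho\in(1-\pi_0,1)$ works.

Fix $j_0$ and $n_1$. Let $V_m=\sum_i\sum_{j\le j_0}|\sum_{k\ge j_0}w^i_{m,k}D^j_{k-j}|$. By (6),
$$|(\mathcal W\eta)_m|\lesssim V_m+\varrho^{j_0}+\sup_{l\ge n_1}|x_{l+1}-x_l|+o(1),\tag{7}$$
where the $o(1)$ is deterministic. By Pinelis's inequality and (1), $P[V_m>r]$ has a summable bound for every $r>0$. Also $x_{l+1}-x_l\to0$, because $\sum\alpha_lM_{l+1}$ converges almost surely. Let $m\to\infty$, and then $j_0,n_1\to\infty$. ∎

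*Localization.* Write $G_g=G+g$ and fix a small $\delta>0$. Choose $\delta_1\le\delta$ and $\gamma$ small, and put
$$\mathcal N=\{(x,\theta):|x-x^*|\le\delta_1,\ |\theta-h(x^*)|\le\delta_1\}.$$
We can arrange that all $z,z'\in\mathcal N$ satisfy $x\in U_0$, $|Dh(x)-H|\le\delta$, and
$$|G_g(z)-G_g(z')-A(x-x')-C(\theta-\theta')|\le\delta\big(\varepsilon|x-x'|+|\theta-\theta'|\big).\tag{8}$$
By Lemma 4, $\limsup|\theta_m-h(x^*)|\lesssim\limsup|x_m-x^*|$. So there is a ball $U$ around $x^*$, independent of $g$, such that almost surely $L_g\subset U$ implies $z_m\in\mathcal N$ for all large $m$.

### A.2. Proof of Proposition 1

*(1)* Since $\chi(0)\ne0$, the matrix $DF(x^*)$ is invertible. For small $\delta$, the map $x\mapsto x-DF(x^*)^{-1}G_g(x,h(x))$ is a $1/2$-contraction on a fixed ball around $x^*$. It moves $x^*$ by $O(\gamma)$. For small $\gamma$ it therefore has a fixed point $x^g$ with $|x^g-x^*|\lesssim\gamma$, and $z^g=(x^g,h(x^g))$ is interior to $\mathcal N$.

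*(2)* Fix $n$ and put $p_k=x_k-x^g$. Let $u_k=p_k+f_k+g(z_k)$ for $k\ge n$, and $u_k=0$ otherwise. Set $e=p-\mathcal Au$. Then $e_k=p_k$ for $k\le n$, and $e_{k+1}=(1-\alpha_k)e_k+\alpha_k(r_k+M_{k+1})$ for $k\ge n$. Summation by parts gives
$$\sup_{k\ge n}|e_k|\le|p_n|+\sup_{k\ge n}\bar r_k+2\sup_{l\ge n}\Big|\sum_{k=n}^l\alpha_kM_{k+1}\Big|.\tag{9}$$
Restart this estimate at later dates, and note that the initial term is damped by $\prod(1-\alpha_k)\to0$. This shows that $e_k\to0$ almost surely. Define
$$Z_m=|e_m|+\sum_i(\mathcal W^i|e|)_m+|(\mathcal W\eta)_m|,\qquad\bar u_m=(\mathcal A|u|)_m+\sum_i(\mathcal W^i\mathcal A|u|)_m .$$
Then $Z_m\to0$ almost surely, and $\bar u_m\lesssim\max_{k<m}|u_k|$.

We have $\theta-h(x^g)=\mathcal W(h(x)-h(x^g))+\mathcal W\eta$, so
$$|z_m-z^g|\lesssim\bar u_m+Z_m.\tag{10}$$
Suppose $z_n,\dots,z_m\in\mathcal N$. Then $|h(x_k)-h(x^g)-Hp_k|$ is at most $\delta|p_k|$ for $n\le k\le m$, and is $\lesssim|e_k|$ for $k<n$. Together with (8), this gives
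$$|u_m-(\mathcal Lu)_m|\lesssim\delta\bar u_m+Z_m.\tag{11}$$

Suppose $z_m\in\mathcal N$ for all $m\ge n$. By (5), (PW1) applies. With (11) and Lemma 3(c), it yields $\limsup|u|\lesssim\delta\limsup|u|$. The sequence $u$ is bounded, so $u\to0$ if $\delta$ is small. Then $z_m\to z^g$ by (10). Taking the union over $n$ proves (2).

*(3)* Take $n$ so large that the first $o(1)$ in Lemma 3(c) is at most $\delta$ for $t\ge t_n$. If $z_n,\dots,z_m\in\mathcal N$, then (11) and (PW1) give
$$\max_{k\le m}|u_k|\lesssim\delta\max_{k\le m}|u_k|+\sup_{k\ge n}Z_k .$$
Absorb the first term on the right, and use (10) inductively, starting from $\bar u_n=0$. We obtain $\delta_2>0$, independent of $n$, such that $\sup_{k\ge n}Z_k\le\delta_2$ implies $z_k\in\mathcal N$ for all $k\ge n$.

It remains to show that this bound has positive probability. Let $U'\subset U_0$ be the open ball of radius $\delta'$ around $x^g$. By (E1), the density
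$$\frac{dQ_n}{dP}=\prod_{k=n_0}^{n-1}\frac{\mathbf 1\{x_{k+1}\in U'\}}{P[x_{k+1}\in U'|\mathcal F_k]}$$
defines a probability measure. Its $k$th factor depends only on $\mathcal F_k$ and $\xi_{k+1}$. Under $Q_n$, each $\omega_{k+1}$ therefore keeps its law and remains independent of $\mathcal F_k$. The tail bounds for $V_m$ thus hold uniformly in $n$. The shocks after date $n$ keep their conditional laws.

Under $Q_n$ we have $|e_k|\le\delta'$ for $n_0<k\le n$. By (9) and Doob's inequality, with $Q_n$-probability tending to one, both $|e_k|$ and $|x_{k+1}-x_k|$ are $\lesssim\delta'$ for all $k>n_0$. Apply (7) with $n_1=n_0+1$ and $\varrho^{j_0}\le\delta'$. The weights on dates up to $n_0$ tend to zero, so $\sup_{k\ge n}Z_k\lesssim\delta'$ with $Q_n$-probability tending to one.

Choose $\delta'$ small and then $n$ large. Since $Q_n\ll P$, the process is trapped in $\mathcal N$ with positive $P$-probability. By the proof of (2), it then converges to $z^g$. ∎

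### A.3. Proof of Proposition 2

Let $\chi(\lambda_0)=0$ with $\operatorname{Re}\lambda_0>0$. By (5), there is a complex unit row vector $v_0$ with $v_0\hat K(\lambda_0)=v_0$. The function $\det(\mathrm{Id}-\hat K)$ is holomorphic on the open right half plane and tends to one as $\lambda\to+\infty$, so it has countably many zeros there. Choose $\nu\in(0,\operatorname{Re}\lambda_0)$ that is not the real part of any of them. Define
$$\Lambda(u)=\int_{t_n}^\infty e^{-\lambda_0(t-t_n)}v_0u(t)\,dt .$$
For $u$ vanishing before $t_n$ with $\|u\|<\infty$, we have $|\Lambda(u)|\le\|u\|$ and $\Lambda(K*u)=\Lambda(u)$.

Let $\mu_k=\int_{t_k}^{t_{k+1}}e^{-\nu(t-t_n)}dt$ for $k\ge n$. This sequence is nonincreasing, $\sum\mu_k\lesssim1$, and $\sum\mu_k^2\lesssim\beta_n$.

**1) Two runs.** Suppose $P[L_g\subset U]>0$. By Lévy's zero-one law, for every large $n$ the event
$$\big\{P[z_k\in\mathcal N\text{ for all }k\ge n\mid\mathcal F_n]\ge1-\delta\big\}$$
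has positive probability. Condition on it from now on.

Construct a second run, marked by primes, by replacing the seeds $\xi_k$, $k>n$, with independent copies. The initial pair and all $\omega_k$ are unchanged. Let $\mathcal G_k$ be the joint filtration. Write $\Delta$ for the difference between the runs, and put $p=\Delta x$ and $\iota_k=\mathbf 1\{s_k\ne s_k'\}$. We regard $M$ as the sequence $k\mapsto M_{k+1}$, so all differences vanish for $k<n$.

Let $\Omega_k$ be the event that both runs lie in $\mathcal N$ at dates $n,\dots,k$, and let $\Omega=\bigcap_k\Omega_k$. Then $P[\Omega^c]\le2\delta$. Call a nonnegative variable $X$ *negligible* if $\mathbb E[\mathbf 1_\Omega X]\lesssim\sqrt{\delta\beta_n}$ for all large $n$. The threshold for $n$ may depend on $\delta$, but the implied constant may not.

**2) The sampling errors nearly cancel.** Definition 1 gives
$$\mathbb E[\iota_{k+1}|\mathcal G_k]\le(1-\pi_0)\iota_k+c|p_k|,\qquad\mathbb E[|\Delta Y_k|\,|\mathcal G_k]\lesssim\iota_k+|p_k|.\tag{12}$$
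We have $\iota_n=0$, and $|p_k|\le2\delta$ on $\Omega_k$. By induction,
$$\mathbb E\big[\mathbf 1_{\Omega_k}(\iota_k+\iota_{k+1}+|p_k|+|\Delta Y_k|)\big]\lesssim\delta .$$
The sum in parentheses is bounded, and by Lemma 4 it dominates a constant multiple of $\varrho^{-j}|\Delta D^j_k|$. Hence $\mathbb E[\mathbf 1_{\Omega_k}|\Delta D^j_k|^2]\lesssim\varrho^{2j}\delta$. Also $\mathbb E|\Delta R^j_k|\lesssim\varrho^j\alpha_n$ for $k\ge n$.

Let $b_k\ge0$, $k\ge n$, be finitely many deterministic numbers with $\sum b_k\le1$ and $b_k\lesssim\beta_n$. Use (6) with $j_0=k-n$. Its last term is the same in both runs, so
$$\sum_kb_k\Delta\eta_k=\sum_{j\ge0}\sum_{l\ge n}b_{l+j}(\Delta D^j_l+\Delta R^j_l).$$
On $\Omega$ we may multiply $\Delta D^j_l$ by the $\mathcal G_l$-measurable factor $\mathbf 1_{\Omega_l}$. Martingale orthogonality for each $j$ then gives
$$\mathbb E\Big[\mathbf 1_\Omega\Big|\sum_kb_k\Delta\eta_k\Big|\Big]\lesssim\sqrt{\delta\beta_n}+\alpha_n.\tag{13}$$
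Put $\varphi=C\mathcal W\Delta\eta$. By (13), Lemma 3(a) and $\alpha_n=o(\sqrt{\beta_n})$, the variable $\|\mathcal A\varphi\|$ is negligible. By Lemma 3(b), so is $\|\mathcal L\varphi\|$. If $\varepsilon=0$, then (13) also shows that $\|\mathcal W\Delta\eta\|$ is negligible.

Definition 3(2) gives $\|\Delta r\|=o(\sqrt{\beta_n})$, using Cauchy–Schwarz in the square summable case. Finally, orthogonality and Lemma 3(a) give
$$\mathbb E\|\mathcal W^i\mathcal A\Delta M\|+\varepsilon\,\mathbb E\|\mathcal A\Delta M\|+\mathbb E\|\mathcal L\Delta M\|\lesssim\sqrt{\beta_n}.\tag{14}$$

**3) An equation for the difference.** Define the bounded sequence $u=p+\Delta f+\Delta g(z)+\Delta r-\varphi$. By (2),
$$p=\mathcal A(u+\varphi+\Delta M).$$
Write $\Delta h=h(x)-h(x')$, so that $\Delta\theta=\mathcal W\Delta h+\mathcal W\Delta\eta$. On $\Omega$, (8) gives
$$u=\mathcal L(u+\varphi+\Delta M)+e,\tag{15}$$
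where
$$|e|\lesssim\delta\big(\varepsilon|p|+|\Delta\theta|\big)+|\mathcal W(\Delta h-Hp)|+|\Delta r| .$$
We claim that on $\Omega$,
$$\|e\|\lesssim\delta\|u\|+\text{a negligible variable}.\tag{16}$$

*Case $\varepsilon=1$.* Multiply (12) by $\mu_k$ and sum. This gives
$$\|\iota\|\le\sum_k\mu_k\iota_{k+1}\le(1-\pi_0)\|\iota\|+c\|p\|+X_1,\qquad\|\Delta Y\|\lesssim\|\iota\|+\|p\|+X_2 .$$
Here $X_1,X_2$ are absolute values of martingale sums with increments $O(\mu_k)$, so $\mathbb E[X_1+X_2]\lesssim\sqrt{\beta_n}$. Therefore
$$\|\Delta\theta\|\lesssim\|\Delta Y\|\lesssim\|p\|+X_1+X_2 .$$
On $\Omega$ we have $|\Delta h-Hp|\le\delta|p|$. Also $\|p\|\lesssim\|u\|+\|\mathcal A\varphi\|+\|\mathcal A\Delta M\|$. These bounds and (14) prove (16).

*Case $\varepsilon=0$.* Write $p=\bar p+\zeta-\zeta'$, where $\bar p=\mathcal A(u+\varphi)$, $\zeta=\mathcal A(\mathbf 1_{k\ge n}M)$, and $\zeta'$ is defined in the same way from $M'$. Then $\mathbb E|\zeta_m|^2+\mathbb E|\zeta_m'|^2\lesssim\alpha_n$. Let $\Gamma_k=Dh(x_k)-H$ if $|x_k-x^*|\le\delta_1$, and $\Gamma_k=0$ otherwise. Define $\Gamma_k'$ likewise.

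On $\Omega$ we have $\Delta h_k=\bar H_kp_k$, where $\bar H_k$ is the average of $Dh$ along the segment from $x_k'$ to $x_k$. This average is within $\delta$ of $H$, and within $O(|p_k|)$ of both $Dh(x_k)$ and $Dh(x_k')$. Hence
$$|\Delta h-Hp-\Gamma'\zeta+\Gamma\zeta'|\lesssim\delta|\bar p|+|p|(|\zeta|+|\zeta'|)\lesssim\delta|\bar p|+|\zeta|^2+|\zeta'|^2 .$$
The last step uses $|p|^2\le4\delta|\bar p|+|\zeta-\zeta'|^2$, which follows from $|p|\le2\delta$ and $|p|\le|\bar p|+|\zeta-\zeta'|$.

Condition on $\mathcal F_n$, on all the $\omega_k$, and on the primed seeds. This fixes the whole sequence $\Gamma'$. By Definition 3(3), $(M_{k+1})_{k\ge n}$ remains a martingale difference sequence with the same moment bound. In $(\mathcal W^i(\Gamma'\zeta))_m$, the coefficient of $M_{k+1}$ has norm at most $\delta\tilde w^i_{m,k}$. Lemma 3(a) gives $\mathbb E\|\mathcal W(\Gamma'\zeta)\|\lesssim\delta\sqrt{\beta_n}$, and the same bound holds for $\Gamma\zeta'$ by symmetry.

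Since $\|\bar p\|\lesssim\|u\|+\|\mathcal A\varphi\|$, it follows that $\|\mathcal W(\Delta h-Hp)\|$ is $\lesssim\delta\|u\|$ plus a negligible variable. Finally,
$$\Delta\theta=\mathcal WH\bar p+\mathcal WH\mathcal A\Delta M+\mathcal W(\Delta h-Hp)+\mathcal W\Delta\eta .$$
By Step 2, $\delta\|\Delta\theta\|$ obeys a bound of the same form. This proves (16).

**4) Trapping forces a small shock sum.** Rewrite (15) as
$$u-K*u=\mathcal L\Delta M+\bar e,\qquad\bar e=(\mathcal Lu-K*u)+\mathcal L\varphi+e .$$
For large $n$, Lemma 3(c) and (16) give $\|\bar e\|\lesssim\delta\|u\|+X_3$ on $\Omega$, with $X_3$ negligible. By (PW2), $\|u\|\lesssim\|\mathcal L\Delta M\|+\|\bar e\|$. For small $\delta$ we obtain $\|\bar e\|\lesssim\delta\|\mathcal L\Delta M\|+X_3$. By (14), $\|\bar e\|$ is negligible.

Put $X=\Lambda(\mathcal L\Delta M)$. Since $\Lambda(u-K*u)=0$, we have $|X|\le\|\bar e\|$ on $\Omega$. Thus
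$$\mathbb E[\mathbf 1_\Omega|X|]\lesssim\sqrt{\delta\beta_n}.\tag{17}$$

**5) Exploration makes this sum large.** Write $X=\sum_{k\ge n}c_k\Delta M_{k+1}$, with deterministic row vectors $c_k$. Apply Lemma 3(c) and the identity $\Lambda(K*\cdot)=\Lambda$ to sequences supported at one index. This gives
$$c_k=v_0\int_{t_k}^{t_{k+1}}e^{-\lambda_0(t-t_n)}dt+o(\mu_k),$$
uniformly in $k\ge n$. So $|c_k|\lesssim\mu_k$, and $|c_k|\gtrsim\beta_k\gtrsim\beta_n$ when $t_k\le t_n+1$. In particular, $\sum|c_k|^2$ is of exact order $\beta_n$.

Given $\mathcal G_k$, the shocks $M_{k+1}$ and $M'_{k+1}$ are independent and centered. Moreover $P[x_k\in U_0]\ge1-\delta\ge1/2$. By (E2), $\mathbb E|X|^2\gtrsim\beta_n$. Burkholder's inequality gives $\mathbb E|X|^q\lesssim\beta_n^{q/2}$. Hölder's inequality,
$$\mathbb E|X|^2\le(\mathbb E|X|)^{\frac{q-2}{q-1}}(\mathbb E|X|^q)^{\frac1{q-1}},$$
then yields $\mathbb E|X|\gtrsim\sqrt{\beta_n}$. On the other hand, (17) gives
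$$\mathbb E|X|\le\mathbb E[\mathbf 1_\Omega|X|]+\big(2\delta\,\mathbb E|X|^2\big)^{1/2}\lesssim\sqrt{\delta\beta_n}.$$
The implied constants do not depend on $\delta$ or $g$, so this is a contradiction for small $\delta$. ∎

### A.4. Proofs of Lemmas 1 and 2

*Lemma 1.* Let $\omega$ contain the exploration coins, the exploratory actions, and an independent uniform variable. The action profile is then affine in $x$. Generate the next state by inverting its distribution function, with $s^\circ$ listed first. When the uniform variable is below $\pi_0$, the next state is $s^\circ$, which gives (ii). The inversion thresholds are Lipschitz in $x$, which together with the smoothness of $y^i$ gives (i).

Differentiation under the expectation shows that $P_x$ and $\bar y$ are $C^2$. The stationary law is the unique solution of a linear system with $C^2$ coefficients. Hence $h$ is $C^2$. ∎

*Lemma 2.* Take $\beta_n=(n+2)^{-\max(b,v)}$, with $v=1$ when $B_n=n$. The first condition in (1) is immediate. If $v\ge b$, then $w_{n,k}\lesssim\beta_k$, which gives the second. If $v<b$, observation $k$ belongs to $O(B_{k+1})$ windows, each time with weight at most $1/B_{k+1}$, which again gives the second.

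For $v<1$, the ratio $\beta_k/\beta_n$ tends to one uniformly over the window. The window's length on the clock tends to $0$ if $v<b$, and to $\ell$ otherwise. In the latter case $w_{n,k}/\beta_k\to1/\ell$ inside the window. For $B_n=n$, we have $w_{n,k}/\beta_k=(k+2)/n\to e^{-\tau}$ when $t_n-t_k\to\tau$. ∎

### A.5. Proof of Corollary 1

With a common memory, $\chi(\lambda)=\prod_\mu(1+\varepsilon\lambda-\mu\hat\rho(\lambda))$, where $\mu$ runs over the eigenvalues of $J$. In case (1) the relevant zeros solve $1+\lambda=\mu$, and in case (3) they solve $(1+\lambda)^2=\mu$. This gives the stated regions.

In case (2), after rescaling $\lambda$, we must locate the zeros of $1-\mu\Psi(\lambda)$. Those with $\operatorname{Re}\lambda\ge0$ satisfy $|\lambda|\le2|\mu|$. A zero at $\lambda=2iy$ forces $\mu=y\cot y+iy$, which is not in $\mathcal Q$. The set $\mathcal Q$ is connected and contains $0$. By the argument principle, there is no zero with $\operatorname{Re}\lambda\ge0$ when $\mu\in\mathcal Q$. By Hurwitz's theorem, there is none with $\operatorname{Re}\lambda>0$ when $\mu\in\overline{\mathcal Q}$.

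Now let $\mu\notin\overline{\mathcal Q}$. A number $\lambda\neq0$ is a zero exactly when
$$(\lambda-\mu)e^{\lambda-\mu}=-\mu e^{-\mu}.$$
The principal branch of the Lambert function, a right inverse of $w\mapsto we^w$, is defined on all of $\mathbb C$ and takes values in $-\overline{\mathcal Q}$ (Corless et al. 1996, Section 4). So there is $\mu'\in\overline{\mathcal Q}$ with $\mu'e^{-\mu'}=\mu e^{-\mu}$. Then $\mu-\mu'$ is a zero for the parameter $\mu$, and $\mu'-\mu$ is a zero for the parameter $\mu'$.

By the previous paragraph, $\operatorname{Re}(\mu-\mu')\ge0$. Equality would give $|\mu|=|\mu'|$, and hence $\mu=\overline{\mu'}\in\overline{\mathcal Q}$, which is false. Thus $\mu-\mu'$ is a zero with positive real part. ∎

### A.6. Proof of Corollary 2

For any memory, put $d_i=\hat\rho_i(\lambda)/(1+\varepsilon\lambda)$. As the real variable $\lambda$ falls from $\infty$ to $0$, this traces a continuous nondecreasing path from $(0,\dots,0)$ to $(1,\dots,1)$. If no admissible path exists, (4) shows that $\chi$ has a real zero $\lambda\ge0$. This zero is positive, because $\chi(0)=\det(\mathrm{Id}-J)\ne0$.

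Conversely, let $d$ be an admissible path, extended to $\mathbb R$ by constants. Each $d_i$ is the continuous distribution function of a variable $X_i\in[0,1]$. Take $\varepsilon=1$, and let $\rho_i$ be the mixture of the uniform laws on $[0,e^{\ell(1+X_i)}]$. Then $\hat\rho_i(\lambda)=\mathbb E\Psi(\lambda e^{\ell(1+X_i)})$.

For $\operatorname{Re}z\ge0$ we have $|\Psi(z)-1|\le|z|$ and $|\Psi(z)|\le\min(1,2/|z|)$. For $\operatorname{Re}\lambda\ge0$ and $|\lambda|=e^{-\ell(1+t)}$, it follows that
$$\Big|\frac{\hat\rho_i(\lambda)}{1+\lambda}-d_i(t)\Big|\le2e^{-\sqrt\ell}+2P\big[|X_i-t|\le\ell^{-1/2}\big]+e^{-\ell}.$$
The right side tends to zero as $\ell\to\infty$, uniformly in $t$. The determinant is bounded away from zero along $d$, and $\chi(0)\neq0$. Hence $x^*$ is replay stable for large $\ell$.

To realize $\rho_i$, set $w^i_{n,k}=\rho_i((t_n-t_{k+1},t_n-t_k])$ once $[0,t_n]$ contains its support, and use equal weights before that. Since $\rho_i$ has a bounded density and compact support, $w^i_{n,k}\lesssim\beta_k$ and $\max_kw^i_{n,k}\lesssim\beta_n$. Definition 2 follows. ∎

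## Appendix B. Example of a Replay Algorithm

We use the estimators of Possnig 2022, Appendix B, on a deterministic window in the game of Definition 5.

*The critic.* Agent $i$ has a payoff model $f_u(s,a;\vartheta)$ and a strictly positive transition model $f_p(s,a,s';\vartheta)$. The parameter lies in a compact subset $\Theta$ of an open ball $O$, and both models are smooth on $A_i\times\overline O$. She records the loss function
$$Y^i(\vartheta)=\big(u^i-f_u(s,a_i;\vartheta)\big)^2-\log f_p(s,a_i,s';\vartheta).$$
Let $\mathcal H_i$ be an $L^2$ Sobolev space on $O$ of order greater than $2+\frac12\dim O$, so that it embeds continuously in $C^2(\overline O)$. Then $\theta^i_n$ is the empirical loss. The agent minimizes it over $\Theta$ and solves the fitted Bellman equation with discount factor $\delta_0<1$. The set $\Phi^i(\theta^i_n)$ consists of the resulting greedy policies.

Make two assumptions at a fixed point $x^*$ of $\Phi\circ h$. First, the population loss $h^i(x^*)$ has a unique minimizer, which is interior and has a positive definite Hessian. Second, in each state the fitted Q-function has a unique maximizer, which is interior and has a negative second derivative.

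For losses $\theta^i$ near $h^i(x^*)$, compactness places every minimizer near the original one. The implicit function theorem, applied to $\nabla\theta^i(\vartheta)=0$, shows that the minimizer is unique and $C^1$ in $\theta^i$.

The fitted Q-function is continuous in $\vartheta$, by contraction. For nearby $\vartheta$, the values $V$ and the greedy actions are therefore close to the original ones, and they solve the Bellman equations and the first order conditions. The Jacobian of this system in $(V,a)$ is block triangular. Its diagonal blocks are $\mathrm{Id}-\delta_0\tilde P$, with $\tilde P$ the fitted transition matrix, and a diagonal matrix of negative second derivatives. A second application of the implicit function theorem shows that $\Phi^i$ is single valued and $C^1$ near $h^i(x^*)$. With Lemma 1, this gives Assumption 1.

*The shocks.* Conditions (E1) and (E2) are compatible with $x_n\in E$, here and in Example 1. Let $g=r=0$ and let $x_n$ be interior. Then $x_n+\alpha_nf_n$ is interior as well. Treat each coordinate independently, and let $D$ be the distance of that coordinate of $x_n+\alpha_nf_n$ from the endpoints of its interval.

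With a small positive probability, choose the shock that sends the coordinate to a uniform point of its interval. Otherwise draw the shock uniformly from $[-D/2,D/2]$, shifted so that the overall mean is zero. The jump probability may depend on $n$ and $D$. Taking it small enough keeps the shift below $D/4$ and the $q$th moment uniformly bounded, so $x_{n+1}$ is interior. The jumps give (E1). For $x_n$ near $x^*$ and large $n$, the distance $D$ is bounded below, which gives (E2).
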